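# The Exact Complexity of Natural Strategic Ability in Stochastic Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The logics NatPATL and NatPATL\* express that a coalition can meet a probability threshold using short lists of guarded actions. We determine the exact complexity of model checking both logics on explicitly given stochastic games with unrestricted opponents. With recall and unary bounds on strategy size, NatPATL is EXPTIME-complete for deterministic strategies and $\mathsf{P^{NEXPTIME}}$-complete for behavioral ones. Hence the $\Delta_2^P$ bound stated by Berthon, Katoen, Mittelmann and Murano holds with recall only if $\Delta_2^P=\mathsf{EXPTIME}$. With binary bounds, the two problems are complete for 2EXPTIME and $\mathsf{P^{2NEXPTIME}}$. These last two classes also capture NatPATL\*, with or without recall and under either encoding; the previous upper bounds were 2NEXPTIME and 3EXPSPACE. For memoryless behavioral strategies, NatPATL is $\mathsf P^{\exists\mathbb R}$-complete, which lowers the previous bound from EXPSPACE to within PSPACE.

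## 1 Introduction

The logics ATL and ATL\* (Alur, Henzinger and Kupferman 2002) specify what coalitions can enforce in a multi-agent system (MAS). Their probabilistic versions PATL and PATL\* (Chen and Lu 2007) do the same for systems with random transitions. A strategy witnessing such a specification may be too complicated for a person or a small device to follow. *Natural strategies* (Jamroga, Malvone and Murano 2019) address this problem: they are lists of guarded actions, and the formula bounds their size.

Berthon et al. (2024) combined these ideas in NatPATL and NatPATL\*. Their main theorem states that NatPATL model checking is $\Delta_2^P$-complete for deterministic strategies, both without recall (r) and with recall (R). For the other six variants, their upper bounds have no matching lower bounds. They also raise the question of lower bounds that distinguish randomized from deterministic strategies.

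**Contribution.** We give tight bounds for all eight variants, for unary and for binary size bounds (Table 1). As in the proofs of Berthon et al., the game is given explicitly and the agents outside the coalition are unrestricted. Their written semantics instead gives natural strategies to these agents. We show that this reading is undecidable with recall.

| Logic | Size bounds | Deterministic | Behavioral |
|---|---|---|---|
| NatPATL$_r$ | unary or binary | $\mathsf{P^{NP}}$ [$\mathsf{P^{NP}}$] | $\mathsf P^{\exists\mathbb R}$ [EXPSPACE] |
| NatPATL$_R$ | unary | EXPTIME [$\mathsf{P^{NP}}$] | $\mathsf{P^{NEXPTIME}}$ [EXPSPACE] |
| NatPATL$_R$ | binary | 2EXPTIME | $\mathsf{P^{2NEXPTIME}}$ |
| NatPATL$^*_r$, NatPATL$^*_R$ | unary or binary | 2EXPTIME [2NEXPTIME] | $\mathsf{P^{2NEXPTIME}}$ [3EXPSPACE] |

*Table 1: Model checking against unrestricted opponents is complete for the classes shown (Theorems 1–5). Hardness holds with two agents. Brackets give the upper bounds stated by Berthon et al. (2024), who treat size bounds as polynomial.*

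The first deterministic entry is theirs, as is the 2EXPTIME-hardness of NatPATL\*. The second deterministic entry corrects their main theorem. Their proof solves in polynomial time the Markov decision process (MDP) obtained by fixing the coalition's strategies, but with recall this MDP can be exponentially large. The behavioral column answers their question on randomization. For NatPATL\*, its lower bound already holds for memoryless strategies of constant size.

**Outline.** After discussing related work, we recall the models, strategies and logics, and give an example. We then prove membership and hardness, first for deterministic and then for behavioral strategies. One construction is deferred to the appendix.

## 2 Related Work

In non-stochastic games, ATL with natural strategies is $\Delta_2^P$-complete without recall and in PSPACE with recall (Jamroga, Malvone and Murano 2019). For stochastic MAS, memoryless strategies have been studied in Probabilistic Strategy Logic (Aminof et al. 2019) and in PATL with imperfect information (Belardinelli et al. 2023). Berthon et al. (2026) give upper bounds for robust PATL with strategies given as explicit automata, and note that converting natural strategies to automata costs an exponential. He et al. (2026) prove $\mathsf{P^{NEXP}}$-completeness for memoryless imperfect-information ATL over succinct non-stochastic systems. Our systems are explicit.

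Behavioral strategies are closely related to parametric MDPs. Junges et al. (2021) prove $\exists\mathbb R$-completeness results for these, and an NP upper bound for a fixed number of parameters. Theorem 3 adapts their algorithms, and Theorem 4 uses the encoding of polynomials by Markov chains found there.

Our reductions borrow several other ideas. Checking a computation by a hidden test goes back to Reif (1984), and was used for partially observable MDPs by Chatterjee, Doyen and Henzinger (2010). Comparing words through a squared difference of radix encodings is classical for probabilistic automata (see Gimbert and Oualhadj 2010). Random spot checks evaluated in LTL follow Courcoubetis and Yannakakis (1995). The link between the tent map and squaring appears in Yarotsky (2017). Our treatment of nesting combines lexicographic maximization (Krentel 1988) with the iterated formulas of Laroussinie, Markey and Schnoebelen (2001).

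## 3 Preliminaries

**Concurrent Game Structures.** A stochastic concurrent game structure (CGS) over agents $Ag$, actions $Ac$ and propositions $AP$ is a tuple $\mathcal G=(St,L,\delta,\ell)$. Here $St$ is a finite set of states, $L(s,a)\neq\emptyset$ is the set of legal actions of $a$ in $s$, and $\ell(s)\subseteq AP$ is the label of $s$. The function $\delta$ maps a state and a legal joint action to a distribution on states. It is given as a table of rationals.

**Plays and Strategies.** Plays and histories are infinite and finite paths of states. A *general strategy* maps histories to distributions on legal actions. It is *label-based* if it depends only on the sequence of labels.

**Markov Decision Processes.** We use these facts (Baier and Katoen 2008, Ch. 10).

- An LTL formula can be translated in doubly exponential time into a deterministic Rabin automaton.
- In the product of this automaton with a finite MDP, the maximal probability of the formula is attained by a deterministic strategy. It equals the maximal probability of reaching the union of the accepting end components, a set computable from the product graph in polynomial time.
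- The maximal reachability probabilities form the least nonnegative solution of the Bellman inequalities. One memoryless deterministic policy attains them all.

**Real Arithmetic.** The class $\exists\mathbb R$ consists of the problems reducible to the existential theory of the reals. It lies in PSPACE (Canny 1988). We need three results.

- **(R1)** An existential sentence with $m$ variables and $l$ integer polynomials of degree at most $D$ and bit size at most $B$ is decidable in time $(lD)^{O(m)}B^{O(1)}$, for $l,D,B\ge2$ (Renegar 1992).
- **(R2)** $\exists\mathbb R$ is the Boolean part of constant-free NP over the reals (Bürgisser and Cucker 2006). It is therefore closed under polynomially long guesses and conjunctions. Acceptance by such a machine is expressed by a polynomial-time computable system of quadratic equations, with the input bits among its variables (Blum, Shub and Smale 1989).
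- **(R3)** A solvable system of integer quadratic equations has a solution of norm at most $2^{2^J}$, where $J$ is polynomial in the size of the system (see Schaefer and Štefankovič 2017).

For a class $\mathsf K$, we write $\mathsf{P^K}$ for polynomial time with an oracle in $\mathsf K$, so $\Delta_2^P=\mathsf{P^{NP}}$. Hardness refers to polynomial-time many-one reductions.

## 4 Behavioral Natural Strategies

A *guard* is a regular expression whose letters are Boolean formulas over $AP$. A history matches it if its states satisfy, position by position, some word of the expression. We write $\top^j$ for $j$ concatenated copies of $\top$. This is only an abbreviation, of size $\Theta(j)$.

A *behavioral natural strategy with recall* is a list of rules, each consisting of a guard and a distribution on actions. After a history, it uses the first rule whose guard matches and whose support is legal. The last rule has guard $\top^*$ and plays one action that is legal everywhere.

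In a *memoryless* natural strategy, guards are Boolean formulas evaluated in the current state. A strategy is *deterministic* if all its distributions are point distributions. If an agent has the same legal actions in all states, its natural strategies are label-based.

**Complexity of Natural Strategies.** The complexity of a strategy is the total number of symbols in its guards. As in Berthon et al. (2024), probabilities are arbitrary reals and are not counted.

## 5 PATL and PATL\* with Natural Strategies

**Definition 1.** NatPATL\* formulas are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\langle\!\langle C\rangle\!\rangle_k^{\bowtie d}\varphi,$$
where $p\in AP$, $C\subseteq Ag$, $k\in\mathbb N$, $d\in[0,1]\cap\mathbb Q$ and ${\bowtie}\in\{\le,<,>,\ge\}$. In NatPATL, strategic and temporal operators occur only in the combinations $\langle\!\langle C\rangle\!\rangle_k^{\bowtie d}\mathbf X\varphi$ and $\langle\!\langle C\rangle\!\rangle_k^{\bowtie d}(\varphi\,\mathbf U\,\varphi)$.

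We use $\mathbf F$ and $\mathbf G$ as usual. A formula $\langle\!\langle C\rangle\!\rangle_k^{\bowtie d}\psi$ is *flat* if $\psi$ contains no strategic operator.

**Definition 2.** Fix a kind of natural strategy: memoryless or with recall, and deterministic or behavioral. Then $\langle\!\langle C\rangle\!\rangle_k^{\bowtie d}\psi$ holds in $s$ if the members of $C$ have strategies of this kind, each of complexity at most $k$, such that $\Pr_s(\psi)\bowtie d$ for all general strategies of the other agents. Boolean and temporal operators have their LTL meaning.

The next observation explains why we follow the proofs of Berthon et al. in leaving the opponents unrestricted.

**Proposition 1.** *If the opponents instead range over natural strategies with recall of unbounded complexity, then model checking $\langle\!\langle\emptyset\rangle\!\rangle_0^{\le1/2}\mathbf F\,\mathit{win}$ is undecidable.*

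*Proof.* It is undecidable whether a probabilistic automaton accepts some word with probability greater than $1/2$ (Paz 1971; Gimbert and Oualhadj 2010). View the automaton as an unlabelled one-agent CGS whose actions are the letters. Add an action *stop*, which leads to a sink labelled *win* from accepting states and to another sink otherwise.

Before stopping, a natural strategy sees only the elapsed time. Its winning probability is thus at most the supremum of the acceptance probabilities. Conversely, the guards $\top,\top^2,\dots$ can spell any word and then stop. So the formula fails exactly on positive instances. ∎

## 6 Motivating Example

**Example 1 (Delayed echo).** A source shows a random bit in each step through a proposition *one*, and an agent must repeat each bit $S$ steps later. The strategy
$$(\top^*\cdot\mathit{one}\cdot\top^S,\ 1),\quad(\top^*,\ 0)$$
does so with complexity $O(S)$, although a finite-state implementation needs at least $2^S$ states. By looking back at three adjacent symbols, a similar strategy can write out successive configurations of a Turing machine. Our lower bounds with recall force the agent to do this.

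## 7 Model Checking Complexity

**Definition 3.** The model checking problem asks whether $\mathcal G,s\models\varphi$, where $\varphi$ is a Boolean combination of propositions and strategic formulas. A *setting* fixes the logic, the kind of strategy, and whether the bounds $k$ are unary or binary.

### The Induced MDP

Let $n$ be the input size. We evaluate strategic subformulas bottom-up in every state, treating the results as extra propositions that guards cannot read. This makes polynomially many queries about flat formulas $\langle\!\langle C\rangle\!\rangle_k^{\bowtie d}\psi$. By passing to $\neg\psi$ and $1-d$ if necessary, we assume ${\bowtie}\in\{\le,<\}$.

Without recall, $k$ can be capped at a polynomial. Indeed, at most $|St|$ rules are ever selected, and each guard can be replaced by a disjunction of complete descriptions of labels occurring in $\mathcal G$.

A *skeleton* lists the guards and the supports of all rules of all members of $C$. Its size is polynomial in $n$ and $k$. The probabilities form a vector $x$ with $m\le|C|\,k\,|Ac|$ entries. It ranges over the set $\mathcal D$ of positive vectors that sum to one on each rule.

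Given a skeleton, take the product of $\mathcal G$, a deterministic Rabin automaton for $\psi$ and, with recall, the subset automata of all guards. A product state determines the rule used by each member of $C$. We obtain an MDP whose actions $\alpha$ are the opponents' joint actions. Its transition probabilities $P_x$ are polynomials in $x$ of degree at most $|C|$. Its graph, and hence the union $U$ of its accepting end components, is the same for all $x\in\mathcal D$. Its size $N$ is at most

- polynomial for NatPATL$_r$, where the Rabin automaton has constant size;
- exponential for NatPATL$_R$ with unary bounds, since the guards contribute a factor $2^{O(|C|k)}$;
- doubly exponential in all other settings.

The opponents can follow any deterministic strategy of this MDP without shared randomness. Let $z_0$ be its initial state. The query is then true iff, for some skeleton, there are $x\in\mathcal D$ and values $v_z\in[0,1]$ with
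$$v_z=1\ \ (z\in U),\qquad v_z\ge\sum_{z'}P_x(z,\alpha,z')\,v_{z'}\ \ (z\notin U,\text{ all }\alpha),\qquad v_{z_0}\bowtie d.\tag{1}$$

### Deterministic Strategies

**Theorem 1.** *With deterministic strategies, model checking is in $\mathsf{P^{NP}}$ for NatPATL$_r$, in EXPTIME for NatPATL$_R$ with unary bounds, and in 2EXPTIME in the other settings.*

*Proof.* All supports are singletons, so a skeleton is checked by linear programming in time polynomial in $n$ and $N$. For NatPATL$_r$, guessing the skeleton puts each query in NP. Otherwise, enumerate the skeletons. There are exponentially many for unary bounds and doubly exponentially many for binary bounds. ∎

We now set up the tools for the lower bounds, in a form that also covers behavioral strategies.

**Choice Machines.** A *choice machine* $M$ is a one-tape Turing machine that receives a *letter* $e=(b_1,b_2,b_3)\in\{0,1\}^3$ in each step and is otherwise deterministic. Each halting state has a payoff in $\{-1,0,1\}$. The initial state is not halting, the head never moves left of the first cell, and all runs halt.

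For $p\in[0,1]$, the value $v_p$ of a halting configuration is its payoff. The value of any other configuration is the minimum over $b_1$ of the expected value of its successor. Here $b_2$ is a fair bit and, independently, $b_3=1$ with probability $p$. We write $v_p(w)$ for the value of the initial configuration on input $w$.

Configurations on a finite tape are words over an alphabet $\Gamma$. The successor $F_e(u)$ of $u$ is obtained by applying a local rule $f_e(\gamma_1,\gamma_2,\gamma_3)$ at each position, with $\#$ standing for a missing neighbor. We let $F_e$ fix halting configurations. A head that tries to leave the last cell halts with payoff $-1$.

**Tests.** Our games have an agent $a$ and an opponent $o$, each with the same legal actions in all states. Actions are tuples, and irrelevant components are ignored. To *stop with payoff* $\xi\in[-1,1]$ is to move to a sink labelled *win* with probability $(1+\xi)/2$, and to a sink labelled *lose* otherwise.

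A *goal* is an LTL formula $\theta$ that is false at unlabelled positions. A play has *score* $1$ if it satisfies $\mathbf F\theta$, and $-1$ otherwise. A strategy of $a$ *passes* a state $t$ if its expected score from $t$ is nonnegative against every opponent, that is, if it guarantees $\Pr_t(\mathbf F\theta)\ge1/2$. It is *stable* if prefixing unlabelled states to a history does not change its choice.

**Definition 4.** A tuple $(\mathcal G,t_0,\dots,t_q,\theta,k)$ *simulates* $M$ on inputs $w_0,\dots,w_q$ if:

- **(A)** For every $p$, some stable natural strategy $\sigma_p$ of complexity at most $k$ passes every $t_i$ with $v_p(w_i)\ge0$. Moreover, $\sigma_0$ is deterministic.
- **(B)** For every label-based strategy $\sigma$, there is a $p$ such that $v_p(w_i)\ge0$ whenever $\sigma$ passes $t_i$.

**Lemma 1.** *Fix $M$. Given nonempty inputs $w_0,\dots,w_q$ and, in binary, a bound $S$ on the space $M$ uses on them (input included), one can compute in polynomial time a simulation with recall in which $\theta=\mathit{win}$ and $k=O(S)$.*

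*Proof.* An action of $a$ consists of a symbol in $\Gamma\cup\{\#\}$ and a bit. Every $t_i$ has label $\{\mathit{start}\}$. At $t_i$, the opponent selects one of four modes: *run*, *copy*, $+1$ or $-1$. The mode is stored in the state but not shown in the label.

*Writing blocks.* In modes *run* and *copy*, the labels follow the pattern
$$\mathit{start},\quad \mathit{flip}\ \#\ u_0,\quad \mathit{flip}\ \#\ u_1,\quad\dots$$
with one state for each symbol of the blocks $u_j$. The *flip* states also carry the proposition $\#$. For $j\ge1$, a letter $e_j$ is drawn at the *flip* state before $u_j$. It is added to the labels of the following $\#$ state and of the states of $u_j$.

At the state after *flip* and at each symbol state, $a$ either appends its symbol to the block or closes the block by playing $\#$. The block $u_0$ is special: the structure first writes $w_i$ with the initial head, and afterwards reads every symbol of $\Gamma$ as a blank. Thus $u_0$, if finite, is the initial configuration on a tape whose length $a$ chooses.

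*Mode run.* The opponent chooses $b_1$, a fair coin gives $b_2$, and $b_3$ is the bit of $a$. When a symbol containing a halting state is written, the play stops with that state's payoff.

*Mode copy.* Letters are uniformly random, and $o$ has no influence. At each *flip*, unless a check has already begun, a check of the next two blocks $u_j,u_{j+1}$ begins with probability $1/2$. Identify $\Gamma$ with $\{1,\dots,g\}$ and put
$$\mathrm{num}(u)=\sum_l u[l]\,(g+1)^{-l},\qquad \Delta=\mathrm{num}(F_{e_{j+1}}(u_j))-\mathrm{num}(u_{j+1}).$$
The map num is injective on finite words, since no digit is zero.

A *sampler* selects one of the words $F_{e_{j+1}}(u_j)$ and $u_{j+1}$ by a fair coin. It then selects position $l$ with probability $g(g+1)^{-l}$, by tossing a coin of bias $g/(g+1)$ at successive positions. If the selected symbol is $\gamma$, it outputs $\gamma/g$ for the first word and $-\gamma/g$ for the second. If the word ends first, it outputs $0$. For the first word, it stores a window of $u_j$ and applies the local rule once the letter is known. So a sampler needs constant memory, and its expected output given the labels is $\Delta/2$.

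The structure runs two independent samplers, which the labels do not reveal. When $u_{j+1}$ is closed, the play stops with payoff $-Z_1Z_2$, where $Z_1,Z_2$ are their outputs. Under a label-based strategy, the expected payoff given the labels is $-\Delta^2/4$. Plays that never stop score $-1$. Hence the expected score is nonnegative iff, almost surely, the check is completed with $\Delta=0$.

*Modes $\eta=\pm1$.* The state records the bit $\beta_0$ that $a$ plays at $t_i$. In every step, $o$ chooses the next label among those of the non-sink states of the other modes. At each state after $t_i$, the play stops if $o$ requests it, and otherwise stops with probability $1/2$. The payoff is $\eta(\beta-\beta_0)$, where $\beta$ is the bit of $a$ in that last step. These modes have two properties.

1. If the bit of $a$ equals $1$ with the same probability $p$ after every history, the expected score is $0$. Indeed, the play stops almost surely, and the decision to stop is independent of the simultaneous bit.
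2. Suppose a label-based strategy guarantees a nonnegative expected score in both modes. Let $p(h)$ be its bit probability after the label sequence $h$. Then $p(h)=p(\mathit{start})$ for every $h$ that $o$ can dictate. To see this, use induction on the number $j$ of labels after *start*. If $o$ dictates $h$ and requests a stop there, the expected score is $\eta\,2^{1-j}(p(h)-p(\mathit{start}))$, and this is nonnegative for both signs.

*Proof of (A).* The strategy $\sigma_p$ has the following rules. Each plays the indicated symbol together with a bit of bias $p$.

- On $\top^*\cdot\mathit{flip}\cdot\top^{S+1}$, play $\#$.
- On $\top^*\cdot\gamma_1\cdot\gamma_2\cdot\gamma_3\cdot\top^{S-1}\cdot e$, play $f_e(\gamma_1,\gamma_2,\gamma_3)$. There is one such rule for each letter $e$, each $\gamma_2\in\Gamma$ and all $\gamma_1,\gamma_3\in\Gamma\cup\{\#\}$.
- On $\top^*$, play the blank.

The obligatory final rule is never reached. The strategy is stable, has complexity $O(S)$, and is deterministic for $p=0$. Blocks repeat with period $S+2$, so in the second kind of rule $\gamma_2$ is the previous content of the cell about to be written. Thus $\sigma_p$ writes correct configurations of length $S$. It guarantees $v_p(w_i)$ in mode *run* and $0$ in the other modes.

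*Proof of (B).* Put $p=p(\mathit{start})$, which does not depend on $i$, and suppose $\sigma$ passes $t_i$. By property 2, $b_3$ always has bias $p$.

Mode *copy* forces $u_0$ to be finite almost surely. Moreover, consider a label history that has positive probability in mode *run* and extends beyond $u_0$. It also has positive probability in mode *copy*, jointly with a check on any chosen pair of its consecutive blocks. A wrong symbol or a wrong block length would therefore give a negative expected score in that mode.

So mode *run* almost surely produces a run of $M$ on some finite tape. Let $o$ choose $b_1$ optimally for $M$. Running out of tape only replaces a continuation value by $-1$, so the expected score is at most $v_p(w_i)$. Hence $v_p(w_i)\ge0$. ∎

A machine is *clocked* if, on each input, all runs have the same length and end with the head on the first cell. A machine with a constructible space bound $S$ can be clocked in space $O(S)$ without changing its values. Mark off the tape and make $2^{cS}$ round trips of equal duration, for a large enough constant $c$. Each trip increments a counter on a second track and simulates one step using the first letter received, or idles if the machine has halted.

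**Lemma 2.** *Fix a clocked $M$. From the same data as in Lemma 1, one can compute in polynomial time a simulation with an LTL goal and constant $k$. This holds both without and with recall.*

The proof is in the appendix.

**Theorem 2.** *With deterministic strategies, model checking flat formulas is EXPTIME-hard for NatPATL$_R$ with unary bounds. It is 2EXPTIME-hard for NatPATL$_R$ with binary bounds, and for NatPATL$^*_r$ and NatPATL$^*_R$ with constant bounds.*

*Proof.* Let $\mathcal L$ be in EXPTIME or 2EXPTIME. Its complement is accepted by an alternating machine $\mathcal A$ in space $S$, polynomial or exponential respectively (Chandra, Kozen and Stockmeyer 1981). We may assume that branching is binary and that all runs halt within $T=2^{O(S)}$ steps.

The machine $M$ tosses a fair coin. On heads, it runs $\mathcal A$, resolving existential choices by $b_1$ and universal choices by $b_2$. It pays $0$ on acceptance and $1$ on rejection. This branch has value $0$ if $w\notin\mathcal L$. If $w\in\mathcal L$, its value is at least $2^{-T}$, because the coins follow a winning universal strategy with at least that probability. On tails, $M$ tosses $T$ fair coins and pays $-1$ if all are heads, and $0$ otherwise.

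Thus $M$ uses space $O(S)$ and, for every $p$, satisfies $v_p(w)\ge0$ iff $w\in\mathcal L$. Clock $M$ and apply Lemma 1 or 2 to the single input $w$. Then $t_0\models\langle\!\langle a\rangle\!\rangle_k^{\ge1/2}\mathbf F\theta$ iff $w\in\mathcal L$. The bound $k=O(S)$ of Lemma 1 has polynomial length in unary if $S$ is polynomial, and in binary if $S$ is exponential. ∎

The EXPTIME lower bound does not need an intermediate threshold.

**Proposition 2.** *With recall and unary $k$, model checking $\langle\!\langle a\rangle\!\rangle_k^{\ge1}\mathbf F\,\mathit{win}$ is EXPTIME-hard, for deterministic and for behavioral strategies.*

*Proof.* Take $\mathcal A$ as above, in polynomial space. Let $M$ run $\mathcal A$, halt with payoff $1$ on rejection, and restart on acceptance. Here we allow infinite runs. Let $S$ bound the space of $M$.

Use only mode *run* of Lemma 1, with two changes. First, the structure closes every block after exactly $S$ symbols and reads an early $\#$ as a blank. Second, $o$ initially picks a position $l\le S$ that the labels do not reveal. The structure remembers the window around $l$ and moves to *lose* when $a$ writes a wrong symbol at $l$. This takes priority over halting.

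If $w\in\mathcal L$, then $\sigma_0$ writes correctly and each round rejects with probability at least $2^{-T}$. So *win* is reached almost surely.

If $w\notin\mathcal L$, let $o$ follow a winning existential strategy. Then *win* cannot be reached without a wrong symbol. The distribution of the labels up to the first error does not depend on $l$. If errors have positive probability, the first error falls on some fixed position with positive probability, and $o$ picks that position. In either case, *win* has probability less than $1$. ∎

In particular, the NP bound stated by Berthon et al. for the negation-free fragment holds with recall only if $\mathsf{NP}=\mathsf{EXPTIME}$.

### Behavioral Strategies

**Theorem 3.** *With behavioral strategies, model checking is in $\mathsf{P^K}$, and in $\mathsf K$ for flat formulas. Here $\mathsf K$ is $\exists\mathbb R$ for NatPATL$_r$, NEXPTIME for NatPATL$_R$ with unary bounds, and 2NEXPTIME in the other settings.*

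*Proof.* It suffices to put each query in $\mathsf K$. Guess a skeleton. For NatPATL$_r$, system (1) has polynomial size, and (R2) gives membership in $\exists\mathbb R$.

In the other settings, we first eliminate the variables $v_z$. Guess a memoryless deterministic policy $\tau$ of the MDP, and let $v^\tau(x)$ be its vector of probabilities of reaching $U$. Let $A(x)$ be its transition matrix restricted to the states outside $U$ from which it can reach $U$. This set of states does not depend on $x\in\mathcal D$.

The matrix $A(x)$ has spectral radius below $1$, so $\det(I-A(x))>0$ on $\mathcal D$. By Cramer's rule, every $v^\tau_z(x)$ is a polynomial divided by this determinant. These polynomials have $m$ variables and degree at most $N|C|$, so interpolation computes them in time $(nN)^{O(m+1)}$.

Substitute $v^\tau(x)$ into (1) and clear the denominator. Any solution $x\in\mathcal D$ of the resulting system yields a solution of (1). Conversely, if (1) is solvable at $x$, a policy optimal at $x$ gives the least solution and so passes the test.

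Only $m$ variables remain, and (R1) decides the system in time $(nN)^{O(m+1)}$. This is exponential when $N$ is exponential and $m$ is polynomial. It is doubly exponential when $N$ is doubly exponential and $m$ is at most exponential. ∎

For hardness, we first show how nested operators simulate adaptive oracle queries. A *$\mathsf K$-family* consists of sets $R_w\subseteq\{0,1\}^q$, with $q$ a polynomial in $|w|$, such that $\{(w,y):y\in R_w\}\in\mathsf K$.

**Definition 5.** In a given setting, a *test suite* for $R\subseteq\{0,1\}^q$ is a tuple $(\mathcal G,t_0,\dots,t_q,\theta,k)$, with $\theta=\mathit{win}$ in the case of NatPATL, such that:

- **(T1)** For each $y\in R$, some stable natural strategy of the setting, of complexity at most $k$, passes $t_0$ and every $t_i$ with $y_i=1$.
- **(T2)** Let $\sigma$ be label-based, and memoryless or deterministic if the setting requires it. If $\sigma$ passes $t_0$, then some $y\in R$ has $y_i=1$ for every $i\ge1$ such that $\sigma$ passes $t_i$.

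**Lemma 3.** *Let $\mathsf K$ be NP, $\exists\mathbb R$, NEXPTIME or 2NEXPTIME. Suppose that, for every $\mathsf K$-family, a test suite for $R_w$ is computable from $w$ in polynomial time. Then model checking in that setting is $\mathsf{P^K}$-hard, and $\mathsf K$-hard for flat formulas.*

*Proof.* For flat formulas, take $q=0$ and evaluate $\langle\!\langle a\rangle\!\rangle_k^{\ge1/2}\mathbf F\theta$ at $t_0$.

Now consider a polynomial-time oracle machine that makes exactly $q-1$ queries. Put $y$ in $R_w$ if, under the answers $y_1,\dots,y_{q-1}$, every query answered $1$ is a positive instance and the output is $y_q$. This is a $\mathsf K$-family. Its lexicographically greatest member $y^*$ consists of the true answers and the true output, since any other member first differs by answering $0$ to a positive query. By maximality,
$$y^*_j=1\iff\text{some }y\in R_w\text{ has }y_j=1\text{ and }y_i\ge y^*_i\text{ for all }i<j.\tag{2}$$

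Extend a test suite for $R_w$ with the following states.

- For $1\le j\le q$, a state $r_j$ carries a fresh proposition *root* and has the single successor $r'_j$.
- At $r'_j$, the opponent moves to $g_0$, to $g_j$, or to some $g'_i$ with $1\le i<j$.
- The state $g_i$ leads to $t_i$. At $g'_i$, the opponent moves to $t_i$ or to $r_i$.

All new states other than the $r_j$ are unlabelled. Write $\mathbf{AX}$ for $\langle\!\langle\emptyset\rangle\!\rangle_0^{\ge1}\mathbf X$, and define $\varphi_0=\top$ and
$$\varphi_{l+1}=\mathbf{AX}\,\langle\!\langle a\rangle\!\rangle_k^{\ge1/2}\,\mathbf F\big(\theta\vee\mathit{root}\vee\neg\mathbf{AX}(\neg\mathit{root}\vee\varphi_l)\big).$$
As $\varphi_l$ occurs only once in $\varphi_{l+1}$, the formula $\varphi_q$ has polynomial size.

We show by induction on $l$ that, for $j\le l$, we have $r_j\models\varphi_l$ iff $y^*_j=1$. Let $j\le l+1$ and consider plays from $r'_j$. The third disjunct can hold only at the states $g'_i$. For $i<j$, by induction, it holds there iff $y^*_i=0$. Entering such a state, or any $r_i$, satisfies the objective.

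So $r_j\models\varphi_{l+1}$ iff one natural strategy of complexity at most $k$, after two unlabelled states, passes $t_0$, $t_j$ and every $t_i$ with $i<j$ and $y^*_i=1$. Its behavior after this common prefix is a single label-based strategy. By (T1), stability and (T2), the condition is equivalent to the right-hand side of (2). Hence $r_q\models\varphi_q$ iff the machine accepts $w$. ∎

**Theorem 4.** *Model checking NatPATL$_r$ with unary bounds is $\mathsf P^{\exists\mathbb R}$-hard for behavioral strategies and $\mathsf{P^{NP}}$-hard for deterministic strategies.*

*Proof.* We first describe $R_w$ as the projection, to the first $q$ coordinates, of the solutions of polynomially many inequalities $f(x)\ge0$ of degree at most four.

For an NP-family, the variables range over $\{0,1\}$. Apply the Cook–Levin theorem and write each clause as a linear inequality.

For an $\exists\mathbb R$-family, the variables range over $[0,1]$. By (R2), membership of $y$ is expressed by quadratic equations in $y$ and real variables $z$. By (R3), we may assume $|z_j|\le2^{2^J}$ for a polynomial $J$ independent of $y$. Add the equations $y_i^2=y_i$, $\varepsilon_0=1/2$ and $\varepsilon_{l+1}=\varepsilon_l^2$ for $l<J$. Substitute $z_j=(2z'_j-1)/\varepsilon_J$ with $z'_j\in[0,1]$, and multiply the original equations by $\varepsilon_J^2$. Finally, split each equation into two inequalities.

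Scale each $f$ so that the absolute values of its coefficients sum to at most $1$. The gadget for $f$ selects each monomial with probability equal to the absolute value of its coefficient, and stops with payoff $0$ with the remaining probability. For each factor $x_v$ of the selected monomial, it visits a state labelled only $\mathit{var}_v$, where $a$ plays a bit. It then stops with the product of these bits times the sign of the coefficient. If a memoryless strategy plays $1$ with probability $x_v$ on $\mathit{var}_v$, the expected score is $f(x)$.

At $t_0$, the opponent chooses an inequality. For $i\ge1$, the state $t_i$ leads to the gadget for $x_i-1$. Every point $x$ is realized with one rule per variable, and deterministic strategies correspond to Boolean points. This is a test suite, and Lemma 3 applies. ∎

The remaining bounds store an exponentially or doubly exponentially long witness in the single probability $p$. A choice machine can only average and minimize, so we decode the witness through squares, for which these operations suffice.

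**Lemma 4.** *For every NEXPTIME-family there is a polynomial-space choice machine, and for every 2NEXPTIME-family an exponential-space one, with the following properties on inputs $(w,i)$, $0\le i\le q$.*

1. *If $y\in R_w$, there is a $p$ with $v_p(w,0)\ge0$ and with $v_p(w,i)\ge0$ whenever $y_i=1$.*
2. *If $v_p(w,0)\ge0$, some $y\in R_w$ has $y_i=1$ for every $i\ge1$ with $v_p(w,i)\ge0$.*

*Proof.* The Cook–Levin tableau gives a 3-CNF $\Phi_w$ over $X_1,\dots,X_V$ whose satisfying assignments, restricted to $X_1,\dots,X_q$, form $R_w$. It has exponential (respectively doubly exponential) size. Each clause is computable from $w$ and its index in polynomial (respectively exponential) space.

Let $\Lambda(x)=2\min(x,1-x)$ be the tent map. Put $x_j=\Lambda^j(p)$ and
$$A_j=8^{-j}x_j^2,\qquad B_j=8^{-j}(1-x_j)^2,\qquad E_j=-8^{-j}.$$
On $[0,1]$ we have $\Lambda(x)^2=4\min(x^2,(1-x)^2)$ and $(1-\Lambda(x))^2=2x^2+2(1-x)^2-1$. Therefore
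$$A_{j+1}=\tfrac12\min(A_j,B_j),\qquad B_{j+1}=\tfrac14A_j+\tfrac14B_j+\tfrac18E_j,\qquad E_{j+1}=\tfrac18E_j.\tag{3}$$

In each equation the coefficients are nonnegative and sum to at most $1$. We can thus read (3) as three procedures of a choice machine. Fair coins select a term with probability equal to its coefficient, and $b_1$ resolves the minimum. With the remaining probability, the machine halts with payoff $0$.

The procedure $A_0$ reads two bits $b_3$ and pays $1$ if both are $1$, and $0$ otherwise. The procedure $B_0$ does the same for two zeros, and $E_0$ pays $-1$. By induction, the procedures have values $A_j$, $B_j$ and $E_j$. All calls are tail calls, so they need only a binary counter for $j$.

Give the literals the weights $\mathrm{wt}(X_v)=x_{3v}^2$ and $\mathrm{wt}(\neg X_v)=(1-x_{3v})^2$, and let $H=3V$. To test a clause $l_1\vee l_2\vee l_3$, select each literal with probability $1/4$. For a literal on $X_v$, call $A_{3v}$ or $B_{3v}$, according to its sign, with probability $8^{3v-H}$. In the fourth case, call $E_H$ with probability $49/64$. If no call is made, pay $0$. This test has value
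$$\tfrac14\,8^{-H}\Big(\mathrm{wt}(l_1)+\mathrm{wt}(l_2)+\mathrm{wt}(l_3)-\tfrac{49}{64}\Big).\tag{4}$$

On input $(w,0)$, the machine reads a clause index from the bits $b_1$ and tests that clause, using the first clause if the index is out of range. On input $(w,i)$ with $i\ge1$, it tests $X_i\vee X_i\vee X_i$. All counters fit in the stated space.

For property 1, extend $y$ to a satisfying assignment. The map $\Lambda^3$ sends each of $[0,\frac18]$ and $[\frac78,1]$ onto $[0,1]$. Taking preimages backwards from $v=V$, we find $p$ such that $x_{3v}\ge\frac78$ for true variables and $x_{3v}\le\frac18$ for false ones. Every true literal then has weight at least $49/64$, so (4) is nonnegative for every satisfied clause.

For property 2, make $X_v$ true iff $x_{3v}>\frac12$. If (4) is nonnegative, some literal has weight at least $49/192>1/4$ and is therefore true. So this assignment satisfies $\Phi_w$, and it makes $X_i$ true whenever $v_p(w,i)\ge0$. ∎

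**Theorem 5.** *With behavioral strategies, model checking is $\mathsf{P^{NEXPTIME}}$-hard for NatPATL$_R$ with unary bounds. It is $\mathsf{P^{2NEXPTIME}}$-hard for NatPATL$_R$ with binary bounds, and for NatPATL$^*_r$ and NatPATL$^*_R$ with constant bounds. For flat formulas, it is NEXPTIME-hard and 2NEXPTIME-hard, respectively.*

*Proof.* Given a family $R_w$, clock the machine of Lemma 4. Simulate it on the inputs $w_i=(w,i)$, using Lemma 1 for NatPATL$_R$ and Lemma 2 for NatPATL\*. As in Theorem 2, this takes polynomial time in the relevant encoding. Condition (A) and property 1 give (T1). Condition (B) and property 2 give (T2). Lemma 3 concludes the proof. ∎

## 8 Conclusion

Theorems 1–5 establish Table 1. For NatPATL, recall raises the complexity from within PSPACE to at least EXPTIME, and with binary bounds it makes the logic as hard as NatPATL\*. For NatPATL\*, neither recall nor the encoding affects the complexity class. Randomization raises flat NatPATL\* from 2EXPTIME to 2NEXPTIME.

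Theorem 5 relies on exact thresholds and on probabilities whose precision is not counted in the size of a strategy. It would be useful to study a size measure that charges for these digits. We have also not classified the variant in which the opponents must use memoryless natural strategies.

## Appendix: Proof of Lemma 2

Here the opponent writes the computation and the goal checks it. Increase $S$ so that $S+1=2^m$ with $m\ge2$. The actions of $a$ are bits. Each $t_i$ has label $\{\mathit{start}\}$, and there $o$ selects one of the modes $\pm1$ of Lemma 1 or the following mode *run*.

**The Structure.** The play is a sequence of *cells*. A cell begins with a state labelled by *cell* and a symbol of $\Gamma\cup\{\#\}$. Then $m$ states spell an address, least significant bit first, using a proposition *one*. The opponent chooses symbols and addresses, and the symbol $\#$ begins a block.

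The structure forces the first block to consist of $\#$, then $w_i$ with the initial head, then blanks. On leaving the first state of any later $\#$ cell, a letter is drawn: $o$ chooses $b_1$, a fair coin gives $b_2$, and $a$ plays $b_3$. This letter is added to the label of the first state of each remaining cell of the block.

After each cell, an *audit* occurs with probability $3/4$ and stops the play with payoff $0$. Otherwise, the play stops with the machine's payoff if the cell contains a halting state, and continues if it does not. In this mode, a sink labelled *reject* replaces *lose*. The play stops almost surely.

**The Goal.** Let $\oplus$ denote exclusive or, and let $l$ range over $1,\dots,m$. Define
$$\begin{aligned}
\mathit{fmt}={}&\mathbf G\Big(\mathit{cell}\to\big(\#\leftrightarrow\textstyle\bigwedge_l\neg\mathbf X^l\mathit{one}\big)\Big)\\
&\wedge\mathbf G\Big(\mathit{cell}\wedge\mathbf X^{m+1}\mathit{cell}\to\textstyle\bigwedge_l\big(\mathbf X^{m+1+l}\mathit{one}\leftrightarrow(\mathbf X^l\mathit{one}\oplus\bigwedge_{1\le l'<l}\mathbf X^{l'}\mathit{one})\big)\Big),\\
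\mathit{last}={}&\mathit{cell}\wedge\mathbf X^{m+1}\mathit{reject},\\
\mathit{same}={}&\mathit{cell}\wedge\textstyle\bigwedge_l\big(\mathbf X^l\mathit{one}\leftrightarrow\mathbf F(\mathit{last}\wedge\mathbf X^l\mathit{one})\big),\\
\mathit{pred}={}&\mathit{same}\wedge\mathbf X(\neg\mathit{same}\ \mathbf U\ \mathit{last}),\\
\mathit{wrong}={}&\textstyle\bigvee\Big(\mathbf F\big(\gamma_1\wedge\mathbf X^{m+1}(\gamma_2\wedge\mathit{pred})\wedge\mathbf X^{2m+2}\gamma_3\big)\wedge\mathbf F(\mathit{last}\wedge e\wedge\gamma)\Big).
\end{aligned}$$
The last disjunction ranges over all letters $e$, all $\gamma_1,\gamma_3\in\Gamma\cup\{\#\}$ and all $\gamma_2,\gamma\in\Gamma$ with $\gamma\ne f_e(\gamma_1,\gamma_2,\gamma_3)$.

The formula *fmt* says that addresses count modulo $2^m$ and that $\#$ occurs exactly at address $0$. On a play that satisfies *fmt* and reaches *reject*, the formula *pred* holds exactly at the cell of the preceding block with the same address as the last cell, if there is one. So *wrong* says that the last cell violates the local rule. The goal is
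$$\theta=\mathit{win}\vee\big(\mathit{start}\wedge\mathbf F\,\mathit{reject}\wedge(\neg\mathit{fmt}\vee\mathit{wrong})\big).$$
It has size polynomial in $m$. The modes $\pm1$ never reach *reject*, so their two properties from Lemma 1 still hold.

**Correctness.** Call the opponent *honest* if it writes the correct addresses and the correct configurations for the letters drawn. Since $M$ is clocked, every honest play from $t_i$ without an audit has the same number $K$ of cells. Honest plays satisfy *fmt* and not *wrong*, so their audits contribute an expected score of $0$. If $a$ always uses bias $p$, the least expected score against honest opponents is therefore $4^{-K}v_p(w_i)$.

For (B), let $p$ be the bit probability of $\sigma$ at *start*. If $\sigma$ passes $t_i$, the modes $\pm1$ force it to use bias $p$ throughout. An optimal honest opponent then shows that $v_p(w_i)\ge0$.

For (A), let $\sigma_p$ always play a bit of bias $p$. This takes one rule besides the final one, with guard $\top$ or $\top^*$. The strategy is stable, is deterministic for $p=0$, and scores $0$ in the modes $\pm1$.

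In mode *run*, consider the first cell in which the opponent deviates from honesty. If that cell violates *fmt*, the score is almost surely $1$. Otherwise, it has a wrong symbol and lies in a block after the first. An immediate audit then gives score $1$, so the conditional expected score is at least $\frac34-\frac14=\frac12$. Writing the cell correctly and continuing honestly would give at most $\frac14$. Thus deviating never lowers the expected score, and $\sigma_p$ guarantees $4^{-K}v_p(w_i)$ in this mode. It passes $t_i$ whenever $v_p(w_i)\ge0$. ∎
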